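# A sharp threshold for gradient-free online distributed optimization with independently sampled directions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the best possible dynamic regret when $n$ agents minimize a time-varying sum of smooth costs over a convex body in $\mathbb R^m$, $m\ge2$. The gradient of the sum is strongly pseudomonotone. In each of $T$ rounds, agent $i$ evaluates its own cost, without noise, along $Q_i\le m$ Gaussian directions drawn independently of the other agents. Let $k=\sum_i(m-Q_i)$, and let $\Theta\in[1,T]$ be a known bound on the path length of the minimizers. If the gradient of the sum vanishes at the minimizers, the minimax regret has order $\Theta$ for $k\le m$, order $T^{1/3}\Theta^{2/3}\ln^{-2/3}(2T/\Theta)$ for $k=m+1$, and order $T^{1/3}\Theta^{2/3}$ for $k\ge m+2$. These rates are exact up to factors independent of $T$ and $\Theta$. Without the vanishing-gradient condition, $T^{1/3}\Theta^{2/3}$ is still attainable, and on polytopes it is optimal as soon as $k\ge3$. The lower bounds require the problem constants to admit quadratic costs, and they allow unlimited communication.

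**Keywords** Multi-agent system · Dynamic regret · Minimax lower bound · Pseudoconvex optimization · Random gradient-free method

## 1 Introduction

In online distributed optimization, a network of agents follows the minimizer of a sum of changing local costs. Performance over $T$ rounds is commonly measured by the dynamic regret and expressed through the path length $\Theta_T$ of the minimizers.

With exact gradients, regret $O(1+\Theta_T)$ is attainable for smooth strongly convex costs [2], and for smooth convex costs whose gradients vanish at the minimizers [3]. A bound of the same order is obtained over networks in [4] by repeated consensus steps. Against arbitrary comparators of path length $P$, the optimal rate for strongly convex costs is $T^{1/3}P^{2/3}$ up to logarithmic factors [5–7].

When only function values are available, gradients are usually estimated along random directions. For convex costs and tuned step sizes, this gives regret of order $\sqrt{T\Theta_T}$ [3, 8]. In a network, the variance of these estimates need not vanish at the optimum, because the local gradients need not vanish there; the gradient tracking method of [9] therefore probes every coordinate. Recently, the variances under shared and independent directions were compared exactly in [10]. These analyses concern particular estimators. They do not say whether a better use of the same function values could remove the loss.

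Strongly pseudoconvex sums were studied in [11] with exact gradients. Yan, Li, Lu and Xu [1] replaced the gradients by a multi-point estimator, for which agent $i$ locally generates $Q_i$ Gaussian directions. For small smoothing parameters, their regret bound is
$$O\big(T^{3/4}\sqrt{(1+\Theta_T)\ln T}\big).\tag{1}$$
This rate does not depend on $Q_i$, and it is sublinear only if $\Theta_T=o(\sqrt T/\ln T)$.

We ask how far (1) can be improved by any algorithm that samples in this way. The answer is governed by the total number of unobserved dimensions,
$$k=\sum_{i=1}^n(m-Q_i).$$
When the gradient vanishes at the minimizers, we find the minimax rate in $T$ and the path-length budget for every $k$. It changes polynomially between $k=m$ and $k=m+1$. Counting dimensions does not locate this threshold. The sampled subspaces share a line only when $k<m$, yet at $k=m$ their occasional near-alignments still give the full-gradient rate. For general constrained minimizers, we obtain the exact rate when $k=0$, when $k\ge m+2$, and on polytopes when $k\ge3$. To our knowledge, this threshold has not been identified before.

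Unlike the lower bounds for noisy feedback in [3, 12] and for arbitrary comparators in [5], ours use exact function values and the true minimizers. The only obstacle is that the agents look in different directions. We borrow the division of time into blocks from [3, 12]. The exponent $k-m+1$ that appears below is the familiar one for the least singular value of a rectangular random matrix [13].

Section 2 gives the model and the algorithms. Section 3 states and proves the main results, Section 4 gives an example, and Section 5 concludes. The longer proofs are in the Appendix.

**Notations** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $s_{\min}(G)=\min_{\|v\|=1}\|Gv\|$. The first basis vector is $\mathbf e_1$, and $\Pi$ is the projection onto $\Omega$. We put $\ell_0(r)=1$ and $\ell_1(r)=4+\ln(1/r)$. Positive constants $c,C$ may change between lines. They depend only on $m,n,Q_i,B,\Omega,\beta,L_0,L_1$, and $\asymp$ denotes equality up to such constants.

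## 2 Problem formulation

### 2.1 Basic graph theory

In round $t$, agents $1,\dots,n$ send messages along the edges of a digraph $\mathcal G(t)$.

**Assumption 1** For each $j\ge0$, the union of $\mathcal G(jB+1),\dots,\mathcal G(jB+B)$ is strongly connected.

**Lemma 1** *Let $\tau=nB+1$. If all agents relay the records of the last $\tau$ rounds, then a record created in round $t$ reaches everyone before round $t+\tau$.*

*Proof* Rounds $t+1,\dots,t+nB$ contain at least $n-1$ of the windows in Assumption 1. Each window informs a new agent, as long as one remains. □

### 2.2 Online distributed optimization

The local costs $\psi_i^t:\mathbb R^m\to\mathbb R$, $t=1,\dots,T$, are fixed in advance and unknown to the agents. The goal in round $t$ is to minimize $\psi^t=\sum_i\psi_i^t$ over $\Omega$. Throughout, $m\ge2$.

**Assumption 2** $\Omega$ is convex and compact, with nonempty interior and diameter at most $1$.

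**Assumption 3** For $z,z'\in\Omega$, $\langle\nabla\psi^t(z'),z-z'\rangle\ge0$ implies $\langle\nabla\psi^t(z),z-z'\rangle\ge\beta\|z-z'\|^2$, where $\beta>0$.

**Assumption 4** Each $\nabla\psi_i^t$ is $L_1$-Lipschitz on $\mathbb R^m$ and has norm at most $L_0$ on $\Omega$.

This is the setting of [1], with smoothness imposed wherever Gaussian queries can land. The diameter bound is a normalization, and the interior is needed only for lower bounds. We write $L=nL_1$. Some results also use the following condition, which holds whenever the minimizer $z^*(t)$ of $\psi^t$ on $\Omega$ is an interior point.

**Assumption 5** $\nabla\psi^t(z^*(t))=0$ for all $t$.

**Lemma 2** *Under Assumptions 2–4, $z^*(t)$ is unique. For $x\in\Omega$, put $g=\nabla\psi^t(x)$, $e=\|x-z^*(t)\|$ and $\Delta=\langle g,x-z^*(t)\rangle$. Then*
$$\Delta\ge\beta e^2,\qquad \psi^t(x)-\psi^t(z^*(t))\le C\Delta.\tag{2}$$
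*Under Assumption 5 we also have $\beta e\le\|g\|\le Le$.*

*Proof* First-order optimality and Assumption 3 give $\Delta\ge\beta e^2$. A second minimizer $x$ would have $\Delta\le0$, which proves uniqueness. By smoothness, the cost gap is at most $\Delta+Le^2/2\le C\Delta$. The last claim follows from $\Delta\le\|g\|e$ and Assumption 4. □

In round $t$, agent $i$ first commits to a decision $z_i(t)\in\Omega$. It then draws standard Gaussian vectors $\xi_{i1},\dots,\xi_{iQ_i}$, independently of each other, of the other agents and of the past. Finally, it chooses $\mu_i>0$ and observes
$$\psi_i^t(z_i(t))\quad\text{and}\quad\psi_i^t(z_i(t)+\mu_i\xi_{iq}),\quad q=1,\dots,Q_i.\tag{3}$$
Let $V_i$ be the span of these directions, and let $P_i$ be the orthogonal projection onto $V_i$. We take $1\le Q_i\le m$, since $m$ directions already span $\mathbb R^m$.

An *algorithm* is any rule, possibly randomized, for choosing decisions, smoothing parameters and messages from the available information. Define
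$$\mathcal R_i(T)=\sum_{t=1}^T\big[\psi^t(z_i(t))-\psi^t(z^*(t))\big],\qquad \Theta_T=\sum_{t=1}^{T-1}\|z^*(t+1)-z^*(t)\|.$$
The minimax regret is
$$\mathfrak R(T,\Theta)=\inf_{\text{algorithms}}\ \sup\ \max_i\mathbb E\,\mathcal R_i(T),$$
where the supremum is over graphs and costs satisfying Assumptions 1–4 and $\Theta_T\le\Theta$. Algorithms may know $T$, $\Theta$ and the problem constants. We write $\mathfrak R_0(T,\Theta)$ when Assumption 5 is imposed as well.

### 2.3 Online distributed gradient-free algorithms

Following the interleaving device of [14], we split the rounds into $\tau$ *threads* according to $t$ modulo $\tau$. All agents start each thread at the same point. They relay their directions and observations, together with any auxiliary random numbers, which agent 1 draws. By Lemma 1, these records arrive before the thread is used again. Hence all agents can play a common point $x$, and it suffices to describe one thread. The number of reals in a message does not depend on $T$.

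Write $g_i=\nabla\psi_i^t(x)$, $g=\sum_ig_i$ and $\delta=1/(2T)$. Let $p_i\in V_i$ be the vector determined by
$$\langle p_i,\xi_{iq}\rangle=\frac{\psi_i^t(x+\mu_i\xi_{iq})-\psi_i^t(x)}{\mu_i},\qquad q=1,\dots,Q_i.$$
The right side is within $\mu_iL_1\|\xi_{iq}\|^2/2$ of $\langle g_i,\xi_{iq}\rangle$. With $\Xi_i=[\xi_{i1},\dots,\xi_{iQ_i}]$, the choice $\mu_i=2\delta s_{\min}(\Xi_i)/(L_1\|\Xi_i\|_F^2)$ therefore ensures
$$\|p_i-P_ig_i\|\le\delta.\tag{4}$$

The next quantity measures how close the subspaces come to sharing a line:
$$\sigma^2=\min_{\|u\|=1}\sum_{i=1}^n\|(I-P_i)u\|^2.\tag{5}$$

**Lemma 3** *Let $\nu=\max\{1,k-m+1\}$. There is a constant $\kappa\ge1$ such that $\mathbb P(\sigma\le\kappa s)\ge s^\nu$ for all $s\in[0,1]$.*

*Proof* See the Appendix. □

Let $F$ be the distribution function of $\sigma$. Given the subspaces, draw $u$ uniformly from the minimizers in (5), which form the unit sphere of an eigenspace. Independently, draw $U$ uniformly from $[F(\sigma-),F(\sigma)]$. Unconditionally, $U$ is uniform on $[0,1]$. Put
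$$S=U^{1/\nu},\qquad J=\mathbf 1\{\kappa S\le1/2\},\qquad y=J\sum_{i=1}^n\frac{\langle p_i,u\rangle}{\|P_iu\|^2},\tag{6}$$
with $y=0$ when $J=0$. We will see that $y$ estimates $\langle g,u\rangle$ with error $O(S+\delta)$.

We use three update rules. Their constants $\gamma,A,K$ are fixed in the Appendix.

**Rule I** (for $k=0$). Set $x^+=\Pi(x-\gamma\sum_ip_i)$. This is the projection method of [15].

**Rule II** (for $k\le m$). Let $\chi(y,\lambda)=\operatorname{sign}(y)\max\{|y|-\lambda,0\}$ be the soft threshold [16]. Set
$$x^+=\Pi\big(x-\gamma\,\chi(y,AS)\,u\big).$$

**Rule III** (with a parameter $\varepsilon\in[\delta,1]$). This rule uses a function $\ell$ and an estimator $v$ that may depend on a radius $r$. The *plain* and *weighted* versions use, respectively,
$$\ell=\ell_0,\qquad v=\sum_i\frac m{Q_i}p_i;\tag{7}$$
$$\ell=\ell_1,\qquad v=\frac{m\,y\,u}{Z(r)\max\{S^2,r\}},\qquad Z(r)=\mathbb E\frac J{\max\{S^2,r\}}.\tag{8}$$
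Put $\eta(r)=\gamma r^2\ell(r)$ and $N(r)=\lceil K/\eta(r)\rceil$. The rule runs in stages. A stage has an anchor $a\in\Omega$ and a radius $r$, and it begins at $x=a$. The first stage has radius $\varepsilon$. After playing $x$, compute $\tilde x=\Pi(x-\eta(r)v)$ and proceed as follows.

1. If $\|\tilde x-a\|>r$, the stage *escapes*. Begin a new stage with anchor $a$ and radius $2r$.
2. Otherwise, if the stage has lasted $N(r)$ rounds, it *settles*. Begin a new stage with radius $\max\{r/2,\varepsilon\}$, anchored at the average of the $N(r)$ points just played.
3. Otherwise, continue with $x^+=\tilde x$.

An escape requires $r<1$, so all radii lie in $[\varepsilon,2]$. The distance travelled has been used before to adapt step sizes in static problems [17, 18]. Here it avoids the logarithmic losses of [5–7], which would hide the critical case $k=m+1$.

## 3 Main results

For the lower bounds we assume
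$$\beta\le\min\{nL_1,\ nL_0/2\},\tag{9}$$
so that the problem class contains the quadratic costs used below.

**Theorem 1** *Suppose that (9) holds and $1\le\Theta\le T$. The minimax regret under Assumptions 1–5 satisfies*
$$\mathfrak R_0(T,\Theta)\asymp\begin{cases}\Theta,&k\le m,\\[2pt] T^{1/3}\Theta^{2/3}\ln^{-2/3}(2T/\Theta),&k=m+1,\\[2pt] T^{1/3}\Theta^{2/3},&k\ge m+2.\end{cases}$$

**Theorem 2** *Suppose that (9) holds and $1\le\Theta\le T$. The minimax regret under Assumptions 1–4 has the following properties.*

*(a) For every $k$, $c\,\Theta\le\mathfrak R(T,\Theta)\le CT^{1/3}\Theta^{2/3}$.*

*(b) If $k=0$, then $\mathfrak R(T,\Theta)\asymp\Theta$.*

*(c) If $k\ge m+2$, or if $\Omega$ is a polytope and $k\ge3$, then $\mathfrak R(T,\Theta)\asymp T^{1/3}\Theta^{2/3}$.*

*(d) If $\Omega$ is a polytope and $k=2$, then $\mathfrak R(T,\Theta)\ge cT^{1/3}\Theta^{2/3}\ln^{-2/3}(2T/\Theta)$.*

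By Theorem 2(a), sublinear regret is possible exactly when $\Theta=o(T)$. The order $\sqrt T/\ln T$, suggested in [1] as the limit of solvability, is thus not a barrier. For every budget $\Theta$, the upper bound improves on (1) by a factor of order at least $T^{1/4}$. If no budget is known, Lemma 6 below with $\varepsilon=T^{-1/3}$ still gives $O(T^{1/3}(1+\Theta_T))$.

For equal sample sizes $Q_i=Q$, Theorem 1 says that the full-gradient rate is attainable exactly when $Q\ge m(1-1/n)$. Without Assumption 5, on a polytope with $n\ge3$, the rate is $\Theta$ for $Q=m$ and $T^{1/3}\Theta^{2/3}$ for every $Q<m$.

The lower bounds remain valid if every agent instantly learns the whole restriction of each $\psi_i^t$ to $z_i(t)+V_i$. In particular, more evaluations along the same directions do not help. The hard local costs change in every round, which the assumptions permit.

The proofs rest on four lemmas. In the first two, expectations are conditional on the past, so $x$ and the $g_i$ are fixed. Let $y^\circ$ be defined as $y$ in (6), with $P_ig_i$ in place of $p_i$.

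**Lemma 4** *Under Assumption 4, the vector $u$ is uniform on the unit sphere and independent of $S$. With $M=2\kappa nL_0$, almost surely,*
$$|y-y^\circ|\le2n\delta J,\qquad|y^\circ-\langle g,u\rangle|\le MS.\tag{10}$$
*For every bounded measurable $f$,*
$$\mathbb E[f(S)y^\circ u]=\tfrac1m\mathbb E[Jf(S)]\,g.\tag{11}$$

**Lemma 5** *Let Assumptions 2–4 hold. For the weighted version, suppose also that $k=m+1$ and that Assumption 5 holds. There is a constant $C_0\ge2$ such that, for $r\in[\delta,2]$ and $e=\|x-z^*(t)\|$, the estimators (7) and (8) satisfy*
$$\|v\|\le\frac{C_0}{r\ell(r)},\qquad\|\mathbb Ev-g\|\le C_0\delta,\qquad\mathbb E\|v\|^2\le\frac{C_0}{\ell(r)}\Big(1+\frac{e^2}r\Big).\tag{12}$$

The next lemma gives the regret of the three rules.

**Lemma 6** *Under Assumptions 1–4, the following hold for every agent $i$.*

*(a) If $k=0$, Rule I gives $\mathbb E\mathcal R_i(T)\le C(1+\Theta_T)$.*

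*(b) If $k\le m$ and Assumption 5 holds, Rule II gives $\mathbb E\mathcal R_i(T)\le C(1+\Theta_T)$.*

*(c) Under the conditions of Lemma 5, Rule III gives*
$$\mathbb E\mathcal R_i(T)\le C\Big(T\varepsilon^2+\frac{1+\Theta_T}{\varepsilon\ell(\varepsilon)}\Big).$$

The last lemma supplies the hard instances. In it, $d$ is the dimension of the face of $\Omega$ that contains the minimizers.

**Lemma 7** *Let Assumption 2 and (9) hold. Either let $d=m$, or let $\Omega$ be a polytope and $d=1$. Suppose $k\ge d+1$, and put $\ell=\ell_1$ if $k=d+1$ and $\ell=\ell_0$ otherwise. There are constants $\varepsilon_0,C_1>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$ and every algorithm, some cost sequence satisfying Assumptions 3 and 4 has*
$$\Theta_T\le4C_1T\varepsilon^3\ell(\varepsilon),\qquad\mathbb E\mathcal R_1(T)\ge\beta T\varepsilon^2/32.$$
*If $d=m$, this sequence also satisfies Assumption 5.*

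*Proofs of Lemmas 4–7* See the Appendix. □

**Proof of Theorems 1 and 2** Clearly $\mathfrak R_0\le\mathfrak R$. We first show $\mathfrak R_0\ge c\Theta$ by the standard argument of [3]. Translate $\Omega$ so that $\pm\varepsilon_0\mathbf e_1\in\Omega$ for some $\varepsilon_0\in(0,1/2]$, and let $\psi_i^t(z)=\frac\beta{2n}\|z-\theta_t\|^2$. Choose $\theta_t=\pm\varepsilon_0\mathbf e_1$ with independent fair signs for $t\le\lceil\Theta\rceil$, and keep it constant afterwards. Then $\Theta_T\le\Theta$, and each of the first $\lceil\Theta\rceil$ rounds has expected regret at least $\beta\varepsilon_0^2/2$. With Lemma 6(a) and (b), this proves Theorem 2(b) and the first case of Theorem 1.

For $\ell\in\{\ell_0,\ell_1\}$, put $\vartheta=\Theta/T$ and $\varepsilon_*=(\vartheta/\ell(\vartheta))^{1/3}$. Since $1\le\ell(\vartheta)\le4T$, we have $\varepsilon_*\in[\delta,1]$. Also $\ell(\varepsilon_*)\ge\ell(\vartheta^{1/3})\ge\ell(\vartheta)/3$, so $\Theta/(\varepsilon_*\ell(\varepsilon_*))\le3T\varepsilon_*^2$. Lemma 6(c) now bounds the regret by a constant times
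$$T\varepsilon_*^2=T^{1/3}\Theta^{2/3}\ell(\Theta/T)^{-2/3}.\tag{13}$$
Because $\ell_1(\Theta/T)\asymp\ln(2T/\Theta)$, this gives all the remaining upper bounds.

Finally, apply Lemma 7 with $\varepsilon=c_1\varepsilon_*$, where $0<c_1\le\min\{1,\varepsilon_0\}$. We have $\ell(\varepsilon)\le(2+\ln(1/c_1))\ell(\vartheta)$, and hence
$$\Theta_T\le4C_1c_1^3\big(2+\ln(1/c_1)\big)\Theta\le\Theta$$
for a sufficiently small constant $c_1$. The regret is at least a constant times (13). Taking $d=m$ and $d=1$ gives all the remaining lower bounds. □

**Remark 1** The proofs of Lemmas 4 and 6(b) use only two facts about the subspaces drawn in a round: their joint law is orthogonally invariant, and the conclusion of Lemma 3 holds with $\nu=1$. Both remain true if all agents use one *common* Gaussian direction, since then $\sigma=0$. Under Assumptions 1–5, two evaluations per agent then give regret $O(1+\Theta_T)$ for every $n$. With one independent direction each and $n\ge4$, Theorem 1 gives $T^{1/3}\Theta^{2/3}$ instead. The variance effect described in [10] thus becomes a polynomial gap that no processing of the observations can close.

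## 4 An example

Let $\Omega$ be a square in the plane and let $Q_i=1$, so that $k=n$. Each agent observes its cost along a random line, and $\sigma$ is small when all the lines are nearly parallel. They agree to within an angle $s$ with probability of order $s^{n-1}$. In such a round, the network learns a directional derivative of the global cost with error $O(s+\delta)$.

Take $\Theta=\sqrt T$, for which (1) is no longer sublinear. Under (9), Theorems 1 and 2 give the following minimax orders.

| Agents | With Assumption 5 | Without Assumption 5 |
|---|---|---|
| $n=2$ | $T^{1/2}$ | between $T^{2/3}\ln^{-2/3}T$ and $T^{2/3}$ |
| $n=3$ | $T^{2/3}\ln^{-2/3}T$ | $T^{2/3}$ |
| $n\ge4$ | $T^{2/3}$ | $T^{2/3}$ |

Two agents almost surely never sample the same line. They nevertheless track an interior minimizer at the rate they would achieve with exact gradients, whereas three agents cannot.

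## 5 Conclusions

For independently sampled Gaussian directions and gradients that vanish at the minimizers, we have determined the minimax dynamic regret in $T$ and $\Theta$. The full-gradient rate survives precisely when the agents miss at most $m$ dimensions in total. On polytopes with general minimizers, two missing dimensions already cause a polynomial loss.

Without Assumption 5 the classification is incomplete. On polytopes, the case $k=1$ and a factor $\ln^{2/3}(2T/\Theta)$ at $k=2$ remain open. On other convex bodies, we have not determined the exact rate for $1\le k\le m+1$. We have also not optimized the dependence on the dimension or the network, and the optimal tuning of Rule III uses $\Theta$.

## Appendix

### Proof of Lemma 3

We begin with a representation that is used again in Lemma 8. The spaces $V_i^\perp$ are independent and uniformly distributed. We may therefore realize $V_i^\perp$ as the range of an $m\times(m-Q_i)$ standard Gaussian matrix $G_i$, with the $G_i$ independent. Let $G=[G_1,\dots,G_n]$ have rows $R_1,\dots,R_m\in\mathbb R^k$.

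For $1\le d\le\min\{m,k\}$, let $R$ be the component of $R_1$ orthogonal to $R_2,\dots,R_d$, and put $X=\|R\|$. Conditioning on the other rows shows that
$$X^2\text{ is chi-squared with }k-d+1\text{ degrees of freedom, independent of }(R_1-R,R_2,\dots,R_m).\tag{14}$$

If $k<m$, then $\sum_i(I-P_i)$ is singular, so $\sigma=0$ and the lemma holds. Let $k\ge m$, and take $d=m$. There is a vector $w$ with first coordinate $1$ such that $G^{\mathrm T}w=R$.

Let $G_i'$ be $G_i$ without its first row, and let $\lambda=\min_{i:Q_i<m}s_{\min}(G_i')$. Since $m-Q_i\le m-1$, we have $\lambda>0$ almost surely. By (14), $\lambda$ is independent of $X$. As $s_{\min}(G_i)\ge\lambda$ and $\|w\|\ge1$,
$$\sigma^2\le\sum_i\|(I-P_i)w\|^2\le\lambda^{-2}\sum_i\|G_i^{\mathrm T}w\|^2=X^2/\lambda^2.$$
Choose $\lambda_0>0$ with $\mathbb P(\lambda\ge\lambda_0)\ge1/2$. For $0\le s\le\sqrt n$,
$$\mathbb P(\sigma\le s)\ge\tfrac12\mathbb P(X\le\lambda_0s)\ge cs^\nu.$$
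Since $\sigma\le\sqrt n$ always, the lemma holds with $\kappa=\max\{1,c^{-1/\nu}\}$. □

### Proof of Lemma 4

For each orthogonal matrix $O$, the tuple $(OV_1,\dots,OV_n,Ou,S)$ has the same law as $(V_1,\dots,V_n,u,S)$. Hence $u$ is uniform and independent of $S$.

Next, $\sigma\le\kappa S$ almost surely. Indeed, if $S<1$ and $\sigma>\kappa S$, choose $s\in(S,1]$ with $\kappa s<\sigma$. Lemma 3 then gives $U\ge F(\sigma-)\ge F(\kappa s)\ge s^\nu>U$, which is impossible.

On $\{J=1\}$ we therefore have $\|P_iu\|^2\ge1-\sigma^2\ge3/4$. With (4), this gives the first bound in (10). On the same event,
$$\Big\|\frac{P_iu}{\|P_iu\|^2}-u\Big\|^2=\frac{1-\|P_iu\|^2}{\|P_iu\|^2}\le\frac43\sigma^2,$$
so $|y^\circ-\langle g,u\rangle|\le2nL_0\sigma\le MS$. On $\{J=0\}$, the error is at most $nL_0\le MS$.

Finally, the matrix $\mathbb E[Jf(S)uu^{\mathrm T}P_i/\|P_iu\|^2]$ commutes with every orthogonal matrix, so it is a multiple of $I$. Its trace is $\mathbb E[Jf(S)]$. Applying it to $g_i$ and summing over $i$ gives (11). □

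### Proof of Lemma 5

For (7), we have $\mathbb EP_i=(Q_i/m)I$ and $\|v\|\le mn(L_0+1)$. Together with (4) and $r\le2$, this gives (12).

For (8), we have $\nu=2$, so $S^2$ is uniform on $[0,1]$. Since the integrand below is nonincreasing,
$$Z(r)=\int_0^{1/(4\kappa^2)}\frac{ds}{\max\{s,r\}}\ge\frac1{4\kappa^2}\int_0^1\frac{ds}{\max\{s,r\}}\ge c\,\ell_1(r).$$
Lemma 2 and (10) give $|y|\le J(Le+MS+2n\delta)\le C$, which proves the first bound. By (10) and (11), $\|\mathbb Ev-g\|\le2mn\delta$. As $\delta^2\le r$, we also have $y^2\le CJ(e^2+\max\{S^2,r\})$. Thus
$$\mathbb E\|v\|^2\le\frac C{Z(r)^2}\,\mathbb E\Big[\frac J{\max\{S^2,r\}}\Big]\Big(1+\frac{e^2}r\Big)=\frac C{Z(r)}\Big(1+\frac{e^2}r\Big).\qquad□$$

### Proof of Lemma 6

There are $\tau$ threads. Each has at most $T$ rounds and, by the triangle inequality, path length at most $\Theta_T$. It therefore suffices to treat one thread.

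Number its rounds consecutively. Write $x_t$, $z_t^*$, $e_t$ and $\Delta_t$ for the played point, the minimizer and the quantities of Lemma 2. Put $\omega_t=\|z_{t+1}^*-z_t^*\|$, keeping the minimizer constant after the last round. Let $\mathbb E_t$ denote expectation given the past.

**(a)** We use the contraction argument of [15]. Let $\gamma=\beta/L^2$, $x^\circ=\Pi(x_t-\gamma g)$ and $e^\circ=\|x^\circ-z_t^*\|$. The projection inequality gives
$$(e^\circ)^2\le e_t^2-\|x_t-x^\circ\|^2-2\gamma\langle g,x^\circ-z_t^*\rangle.$$
By (2) at $x^\circ$, the inner product is at least $\beta(e^\circ)^2-L\|x_t-x^\circ\|e^\circ$. Young's inequality then yields $(1+\beta^2/L^2)(e^\circ)^2\le e_t^2$. By (4),
$$e_{t+1}\le(1-c)e_t+\gamma n\delta+\omega_t.$$
Hence $\sum_te_t\le C(1+\Theta_T)$. The regret in round $t$ is at most $nL_0e_t$.

**(b)** Here $S$ is uniform on $[0,1]$. Put $c_m=\mathbb E|\langle u,\mathbf e_1\rangle|^3$, and choose
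$$A=\max\{2M,\ 8ML/(c_m\beta)\},\qquad\gamma=c_m\beta/(8L^2).$$
Let $\chi^\circ=\chi(y^\circ,AS)$ and $\chi^*=\chi(\langle g,u\rangle,AS)$. Since $A\ge\|g\|$, integrating over $S$ and then over $u$ gives
$$\mathbb E_t[\chi^*u]=\frac1{2A}\mathbb E_t\big[\langle g,u\rangle|\langle g,u\rangle|u\big]=\frac{c_m}{2A}\|g\|g.$$
By (10) and $A\ge2M$, both $\chi^\circ$ and $\chi^*$ vanish unless $S\le2\|g\|/A$. Moreover, $|\chi^\circ|\le\|g\|$ and $|\chi^\circ-\chi^*|\le MS$. Therefore
$$\mathbb E_t|\chi^\circ-\chi^*|\le2M\|g\|^2/A^2,\qquad\mathbb E_t(\chi^\circ)^2\le2\|g\|^3/A.$$
Using Lemma 2, we obtain
$$\mathbb E_t\langle\chi^\circ u,x_t-z_t^*\rangle\ge\frac{\|g\|e_t^2}A\Big(\frac{c_m\beta}2-\frac{2ML}A\Big)\ge\frac{c_m\beta}{4A}\|g\|e_t^2.$$
For $x^\circ=\Pi(x_t-\gamma\chi^\circ u)$, it follows that
$$\mathbb E_t\|x^\circ-z_t^*\|^2\le e_t^2-\frac\gamma A\Big(\frac{c_m\beta}2-2\gamma L^2\Big)\|g\|e_t^2\le e_t^2-2ce_t^3.$$
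Jensen's inequality gives $\mathbb E_t\|x^\circ-z_t^*\|\le e_t-ce_t^2$. The soft threshold and $\Pi$ are $1$-Lipschitz, so $\|x_{t+1}-x^\circ\|\le2\gamma n\delta$. Consequently,
$$\mathbb E_te_{t+1}\le e_t-ce_t^2+2\gamma n\delta+\omega_t.$$
Summation gives $\mathbb E\sum_te_t^2\le C(1+\Theta_T)$. Since $\Delta_t\le Le_t^2$, the claim follows from (2).

**(c)** Take $K=\max\{1,720/\beta\}$ and $\gamma=1/(10C_0K)$. For $r\le2$ we have $\eta(r)\le1$, so $K\le N(r)\eta(r)\le2K$. By (12), $\eta(r)\|v\|\le r$.

Define $w(r)=r/\eta(r)$ and $q(r)=r^2/\eta(r)$. For $r\le1$ we have $\frac34\ell(r)\le\ell(2r)\le\ell(r)$, and hence
$$\tfrac12w(r)\le w(2r)\le\tfrac23w(r),\qquad q(2r)\le\tfrac43q(r).\tag{15}$$
With $r_t$ and $v_t$ denoting the radius and the estimator in round $t$, put
$$D_t=\langle v_t,x_t-z_t^*\rangle-\frac{\eta(r_t)}2\|v_t\|^2-\frac\beta2e_t^2+\frac{r_t^2}{20K}.$$
We claim that, almost surely,
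$$\sum_tD_t\le(7+15\Theta_T)w(\varepsilon)+T\varepsilon^2.\tag{16}$$

Consider a stage with anchor $a$ and radius $r$ that occupies rounds $s,\dots,f$. Abbreviate $\eta=\eta(r)$, $w=w(r)$ and $q=q(r)$, and put
$$E=\|a-z_s^*\|,\qquad\Lambda=\sum_{t=s}^f\omega_t,\qquad\rho=\|\tilde x_f-a\|.$$
All points played in the stage lie within $r$ of $a$, and $\rho\le2r$. Let $\phi(x,z)=\|x-a\|^2-2\langle x-a,z-a\rangle$. Since $\Pi$ is nonexpansive,
$$2\eta\langle v_t,x_t-z_t^*\rangle-\eta^2\|v_t\|^2\le\|x_t-z_t^*\|^2-\|\tilde x_t-z_t^*\|^2=\phi(x_t,z_t^*)-\phi(\tilde x_t,z_t^*).$$
Here $\phi(x_s,\cdot)=0$, each $\phi(x_t,\cdot)$ is $2r$-Lipschitz, and $\tilde x_t=x_{t+1}$ for $t<f$. The right sides therefore sum to at most $2r\Lambda-\rho^2+2\rho(E+\Lambda)$. Also $N(r)r^2/(20K)\le q/10$. Thus
$$\sum_{t=s}^fD_t\le2wE+3w\Lambda-\frac{\rho^2}{2\eta}-\frac\beta2\sum_{t=s}^fe_t^2+\frac q{10}.\tag{17}$$
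Assign the potential $\Phi=6wE$ to this stage, and let $\Phi'$ be the potential of the next one.

*If the stage escapes*, then $\rho>r$, and (15) gives $\Phi'\le4w(E+\Lambda)$. Hence
$$\sum_{t=s}^fD_t+\Phi'-\Phi\le7w\Lambda-\tfrac25q.\tag{18}$$

*If the stage settles*, let $\bar e$ be the average of $e_t$ over its $N=N(r)$ rounds. The new anchor is within $\bar e+\Lambda$ of $z_{f+1}^*$, so $\Phi'\le12w(\bar e+\Lambda)$. Moreover,
$$12w\bar e-\frac\beta2\sum_{t=s}^fe_t^2\le12w\bar e-\frac\beta2N\bar e^2\le\frac{72w^2}{\beta N}\le\frac{72q}{\beta K}\le\frac q{10}.$$
Therefore
$$\sum_{t=s}^fD_t+\Phi'-\Phi\le15w\Lambda+\tfrac15q.\tag{19}$$

*If the stage is unfinished at the horizon*, then (17) and $q=rw\le2w$ give $\sum_{t=s}^fD_t-\Phi\le3w\Lambda+w$.

Now sum over all stages. By (15), $w\le w(\varepsilon)$ throughout. The potentials are nonnegative and telescope, and the first is at most $6w(\varepsilon)$.

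The radius starts at $\varepsilon$ and changes by factors of two. Each stage that settles at a radius $2r>\varepsilon$ can thus be matched with a distinct earlier escape from radius $r$. By (15), the $q$-terms of such a pair sum to $q(2r)/5-2q(r)/5\le0$. At most $T\eta(\varepsilon)$ stages settle at radius $\varepsilon$, and their $q$-terms sum to at most $T\varepsilon^2$. This proves (16).

Finally, (12) gives
$$\frac{\eta(r_t)}2\mathbb E_t\|v_t\|^2\le\frac{r_t^2+r_te_t^2}{20K}\le\frac{r_t^2}{20K}+\frac\beta4e_t^2.$$
Together with (2) and the bias bound in (12), this yields
$$\mathbb E_tD_t\ge\Delta_t-\tfrac34\beta e_t^2-C_0\delta\ge\tfrac14\Delta_t-C_0\delta.$$
Take expectations in (16) and apply (2). The total bias is at most $C_0/2$, which is absorbed because $\varepsilon\ell(\varepsilon)\le5$. □

### Proof of Lemma 7

We first bound the size of a change in the local gradients that moves the minimizer but is invisible to every agent.

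**Lemma 8** *Let $d,k,\ell$ be as in Lemma 7. Almost surely, there are $h_i\in V_i^\perp$ such that the first $d$ coordinates of $\sum_ih_i-\mathbf e_1$ vanish. The tuple $h=(h_1,\dots,h_n)$ of least norm with this property satisfies*
$$\mathbb E\min\{1,\varepsilon^2\|h\|^2\}\le C\varepsilon^2\ell(\varepsilon),\qquad0<\varepsilon\le1.$$

*Proof* Use the representation (14). Split $R/X^2\in\mathbb R^k$ into blocks $f_i$ that match the $G_i$. The vectors $G_if_i$ lie in $V_i^\perp$, and the first $d$ coordinates of their sum $GR/X^2$ are $(1,0,\dots,0)$. Hence $h$ exists, and
$$\|h\|^2\le\|G\|_F^2/X^2=1+Y/X^2,\qquad Y=\|R_1-R\|^2+\sum_{j\ge2}\|R_j\|^2.$$
By (14), $Y$ is independent of $X$, and $\mathbb EY\le mk$. Jensen's inequality in $Y$ gives
$$\mathbb E\min\{1,\varepsilon^2\|h\|^2\}\le\varepsilon^2+mk\,\mathbb E\min\{1,\varepsilon^2/X^2\}.$$
If $k\ge d+2$, then $\mathbb EX^{-2}=1/(k-d-1)\le1$. If $k=d+1$, the density of $X^2$ is at most $1/2$. Splitting its range at $\varepsilon^2$ and $1$ then bounds the last expectation by $\varepsilon^2(3/2+\ln(1/\varepsilon))$. □

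*The costs.* The model is invariant under rigid motions. If $d=m$, place the origin in the interior of $\Omega$. If $d=1$, place it at the midpoint of an edge, with that edge parallel to $\mathbf e_1$. In both cases $\pm\varepsilon_0\mathbf e_1\in\Omega$ for some $\varepsilon_0\in(0,1/2]$. The cone
$$\mathcal N=\{a:\langle a,z\rangle\ge0\text{ for all }z\in\Omega\}$$
spans the space $\mathcal L$ of vectors whose first $d$ coordinates vanish. In particular, $\mathcal N=\{0\}$ when $d=m$.

Consider the linear space
$$\mathcal X=\Big\{\zeta=(a_i,b_i)_{i=1}^n\in(\mathbb R^m\times\mathbb R)^n:\ \sum_ia_i\in\mathcal L\Big\}.$$
The conditions $\sum_ia_i\in\mathcal N$, $\|a_i\|\le L_0/2$ and $|b_i|\le1$ define a compact subset with nonempty interior in $\mathcal X$. Fix a smooth function $\varphi\ge0$ on $\mathcal X$, supported in this subset, with $\int\varphi^2=1$. For $\zeta\in\mathcal X$, define
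$$\psi_i^\pm(z;\zeta)=\frac\beta{2n}\|z\mp\varepsilon\mathbf e_1\|^2+\langle a_i,z\rangle+b_i.\tag{20}$$

Let $\zeta$ lie in the support of $\varphi$, and write $\theta=\pm\varepsilon\mathbf e_1$. By (9), the costs (20) satisfy Assumption 4. Their sum $\psi$ is $\beta$-strongly convex, so it satisfies Assumption 3. Since $\sum_ia_i\in\mathcal N\subseteq\mathbf e_1^\perp$,
$$\psi(z)-\psi(\theta)\ge\tfrac\beta2\|z-\theta\|^2,\qquad z\in\Omega.\tag{21}$$
Thus $\theta$ is the minimizer. If $d=m$, then $\nabla\psi(\theta)=0$, which is Assumption 5.

*One round.* The Hellinger affinity of two laws is $\operatorname{Aff}(\mathbb P,\mathbb Q)=\int\sqrt{d\mathbb P\,d\mathbb Q}$. It cannot decrease when the same map is applied to both laws. Le Cam's inequality [19, Sect. 2.4] states that $\int\min\{d\mathbb P,d\mathbb Q\}\ge\operatorname{Aff}(\mathbb P,\mathbb Q)^2/2$.

Draw $\zeta$ with density $\varphi^2$. After the decisions $z_1,\dots,z_n$ are made, reveal to everyone all directions and the restriction of each local cost to $z_i+V_i$. This determines the observations (3) for every choice of $\mu_i$.

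Fix the decisions and the directions. With $h$ from Lemma 8, put
$$\zeta'=2\beta\varepsilon\,\big(h_i-\mathbf e_1/n,\ -\langle h_i,z_i\rangle\big)_{i=1}^n.$$
Then $\zeta'\in\mathcal X$ and $\|\zeta'\|^2\le C\varepsilon^2(1+\|h\|^2)$. Substitution in (20) gives
$$\psi_i^-(z;\zeta+\zeta')-\psi_i^+(z;\zeta)=2\beta\varepsilon\langle h_i,z-z_i\rangle,$$
which vanishes on $z_i+V_i$. The laws of the revealed restrictions under the two signs are therefore the images, under one map, of the densities $\varphi^2$ and $\varphi^2(\cdot+\zeta')$. Their affinity is at least
$$\int\varphi\,\varphi(\cdot+\zeta')=1-\tfrac12\|\varphi-\varphi(\cdot+\zeta')\|_{L^2}^2\ge1-\min\big\{1,\ \|\nabla\varphi\|_{L^2}^2\|\zeta'\|^2\big\}.$$
The directions have the same law under both signs. Averaging over them and applying Lemma 8, we find that one round has affinity at least $1-H$, whatever the decisions are, where
$$H=C_1\varepsilon^2\ell(\varepsilon)$$
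for a constant $C_1$.

*All rounds.* Divide time into blocks of length $N=\lceil1/(2H)\rceil$; the last block may be shorter. Draw an independent fair sign for each block and an independent $\zeta$ for each round, and use the costs (20). Every realization satisfies
$$\Theta_T\le2\varepsilon T/N\le4C_1T\varepsilon^3\ell(\varepsilon).$$

Fix a round $t$. Condition on the algorithm's auxiliary randomness and on everything before the block containing $t$. The decision $z_1(t)$ is then a function of the data revealed in at most $N-1$ rounds of that block.

The one-round bound holds conditionally on every history. Integrating out the rounds one at a time, from last to first, shows that the laws of these data under the two signs have affinity at least $1-(N-1)H\ge1/2$. By Le Cam's inequality, any guess of the sign is wrong with probability at least $1/16$.

Use as a guess the sign of the first coordinate of $z_1(t)$, counting zero as positive. When this guess is wrong, $\|z_1(t)-z^*(t)\|\ge\varepsilon$. By (21), round $t$ has expected regret at least $\beta\varepsilon^2/32$.

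Summing over $t$ gives expected regret at least $\beta T\varepsilon^2/32$. The random costs are generated independently of the algorithm and its directions, so some fixed cost sequence attains this bound. □
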